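\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[font=small]{caption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assu}{Assumption}

\title{\Large A Short Proof of Efficient Inference\\ for Causal Decompositions of Group Disparities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Elwert divide a group disparity into baseline, prevalence, effect, and selection components, and show that cross-fitted one-step estimators of the components are $\sqrt n$-consistent, asymptotically normal, and semiparametrically efficient. We give a short, self-contained proof of this theorem. It rests on one six-term identity for the difference between the estimated and the true score. The identity bounds both the mean and the norm of that difference. These two bounds yield the efficient influence function, multiple robustness, and the limit distribution, for the unconditional and the conditional decomposition alike. The proof also needs weaker hypotheses. Where the original theorem requires the error in a single nuisance function to be $o_p(n^{-1/2})$, we require this only of products of errors, so that rates of $o_p(n^{-1/4})$ suffice for every component.
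\end{abstract}

\section{Introduction}

How much of the income gap between the children of rich and poor parents runs through college, and by what route? \citet{YE}, henceforth YE, answer such questions by tracing an observed disparity to group differences in the prevalence of a treatment, in its effect, and in selection on that effect. Their main theoretical result is that cross-fitted estimators of these components are $\sqrt n$-consistent, asymptotically normal, and efficient. This is their Theorem 6 for the conditional decomposition and their Theorem 3 for the unconditional one.\footnote{Numbering refers to the version of arXiv:2306.16591 dated December 14, 2024.}

Three lines of work bear on the proof. First, YE's own argument, the only one we know that is written for these estimators, derives the efficient influence functions (EIFs), the empirical process terms, the remainders, and the robustness properties in separate calculations. Second, general theorems on debiased machine learning \citep{DML,Kennedy} reduce asymptotic normality to bounds on the error of the estimated score, but leave those bounds to be verified. Third, frameworks for nested or nonlinear functionals \citep{CNQS,CNSS,Luedtke} construct debiased estimators automatically, by means of Riesz representers or a differential calculus of functionals.

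In this article, we obtain the theory directly from one algebraic identity. The score is a plug-in term plus three weighted residuals. Its estimation error is therefore a sum of three terms in which a true residual appears and three terms in which a regression error appears. The first three have mean zero. The other three have means that are products of errors, because the true weights balance the groups. Evaluating the resulting bounds on the sample gives the limit distribution and robustness. Evaluating them along a submodel gives the EIF.

Section 2 recalls the estimands. Section 3 states the results, checks that they contain YE's theorems, and compares the proof with earlier work. Section 4 concludes. The proofs are in the appendices, and none of them uses a result of YE.

\section{Estimands}

Let $G\in\{a,b\}$ be the group, $D\in\{0,1\}$ the treatment, and $Y$ the outcome. Let $Y^0,Y^1$ be integrable potential outcomes and $\tau=Y^1-Y^0$. Let $X$ be a covariate vector and $Q$ a possibly empty subvector of $X$. A subscript $g$ on $\E$ or $\Cov$ denotes conditioning on $G=g$. Write $p_g=\Pr(G=g)>0$ and $p_g(Q)=\Pr(G=g\mid Q)$.

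\begin{assu}[Identification]\label{a:id}
$Y=Y^0+D\tau$; each $Y^d$ is independent of $D$ given $(X,G)$; and almost surely $0<\Pr(D=1\mid X,G)<1$ and $0<p_a(Q)<1$.
\end{assu}

\subsection{Unconditional decomposition}

YE's unconditional decomposition is
\begin{align}
\E_a(Y)-\E_b(Y)
&=\underbrace{\E_a(Y^0)-\E_b(Y^0)}_{\text{Baseline}}
+\underbrace{\E_b(\tau)[\E_a(D)-\E_b(D)]}_{\text{Prevalence}}\nonumber\\
&\quad+\underbrace{\E_a(D)[\E_a(\tau)-\E_b(\tau)]}_{\text{Effect}}
+\underbrace{\Cov_a(D,\tau)-\Cov_b(D,\tau)}_{\text{Selection}}.\label{e:uncond}
\end{align}
Each component is a linear combination of the group means $\E_g(Y)$ and the quantities
\[
\xi_{dg}=\E_g(Y^d),\qquad \xi_{dgg'}=\xi_{dg}\E_{g'}(D).
\]

\subsection{Conditional decomposition}

Define
\[
\xi_{dgg'g''}=\E_{g''}\big[\E_g(Y^d\mid Q)\,\E_{g'}(D\mid Q)\big],\qquad
T_{gg'g''}=\xi_{1gg'g''}-\xi_{0gg'g''},
\]
and $S_g=\E_g[\Cov_g(D,\tau\mid Q)]$. Then $S_g=\E_g(Y)-\xi_{0g}-T_{ggg}$, and the conditional decomposition is
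\begin{align}
\E_a(Y)-\E_b(Y)
&=\underbrace{\xi_{0a}-\xi_{0b}}_{\text{Baseline}}
+\underbrace{T_{bab}-T_{bbb}}_{\text{Cond.\ prevalence}}
+\underbrace{T_{aaa}-T_{baa}}_{\text{Cond.\ effect}}\nonumber\\
&\quad+\underbrace{T_{baa}-T_{bab}}_{Q\text{-distribution}}
+\underbrace{S_a-S_b}_{\text{Cond.\ selection}}.\label{e:cond}
\end{align}

\section{Identification, estimation, and inference}

We observe $n$ independent copies of $O=(Y,D,X,G)$ with law $P$ and $\E(Y^2)<\infty$. Finite variance is implicit in YE, since otherwise one of their efficiency bounds is infinite. We write $Pf=\int f\,dP$, with fitted functions held fixed, $P_n$ for the sample average, and $\|f\|^2=Pf^2$.

\subsection{A generic estimator}

Fix $d,g,g',g''$, and let $Z$ be either $D$ or the constant $1$. The nuisance functions are $p_a(Q)$, $p_b(Q)$, and\footnote{Only the values of $\pi$ and $\mu$ on $\{G=g\}$ are ever used, so these two functions and their estimates may be set to $1$ off that event.}
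\[
\pi=\Pr(D=d\mid X,g),\quad \mu=\E(Y\mid d,X,g),\quad
\omega=\E(\mu\mid Q,g),\quad e=\E(Z\mid Q,g').
\]
The target is
\[
\xi=\E(\omega e\mid G=g'').
\]
Under Assumption \ref{a:id}, $\xi=\xi_{dgg'g''}$ when $Z=D$, and $\xi=\xi_{dg}$ when $Z=1$ and $g=g'=g''$. Define the weights
\[
W=\frac{\one(D=d)}{\pi},\quad
A=\one(G=g)\frac{p_{g''}(Q)}{p_g(Q)},\quad
B=\one(G=g')\frac{p_{g''}(Q)}{p_{g'}(Q)},\quad
C=\one(G=g''),
\]
and the score
\begin{equation}\label{e:score}
\begin{gathered}
\psi=C\omega e+H_1(Y-\mu)+H_2(\mu-\omega)+H_3(Z-e),\\
H_1=AWe,\qquad H_2=Ae,\qquad H_3=B\omega.
\end{gathered}
\end{equation}
A circumflex means that each nuisance function is replaced by an estimate. The estimator is
\begin{equation}\label{e:est}
\hat\xi=\frac{P_n\hat\psi}{P_nC}.
\end{equation}
It is cross-fitted: the sample is split at random into a fixed number of folds, and $\hat\psi$ is evaluated on each fold with fits computed from the other folds only. The fitting method is otherwise arbitrary. In particular, YE's pseudo-outcome regression for $\omega$ is allowed.

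Estimates of probabilities, including $\hat e$, are understood to lie in $[0,1]$.\footnote{YE do not list this convention, but their remainder bound needs $\hat e$ to be bounded, and the result fails without it. Let $X=Q$ be uniform on $[0,1]$, let $G$, $D$, and $Y=\pm1$ be fair coins, all independent, and let $g=g'=g''$. Use exact fits, except that $\hat\mu=1$, $\hat\pi=1/4$, and $\hat e=1/2+n^{1/5}$ on $\{X\le n^{-3/5}\}$. All errors tend to zero in norm and $R$, defined in \eqref{e:R}, is $O(n^{-3/5})$. Yet the bias \eqref{e:bias} has order $n^{-2/5}$.}

\begin{assu}[Boundedness]\label{a:bd}
There are constants $\eta>0$ and $\zeta<\infty$ such that, almost surely,
(i) $\pi$, $p_a(Q)$, $p_b(Q)$, and their estimates are at least $\eta$; and
(ii) $\Var(Y\mid d,X,g)\le\zeta$ and $\E(\mu^2\mid Q,g)\le\zeta$.
\end{assu}

Let $\eps_\pi=\|\hat\pi-\pi\|$, define $\eps_\mu,\eps_\omega,\eps_e$ likewise, and let $\eps_p=\max_h\|\hat p_h(Q)-p_h(Q)\|$. Put
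\begin{equation}\label{e:R}
\begin{aligned}
\Delta&=\eps_\pi+\eps_\mu+\eps_\omega+\eps_e+\eps_p,\\
R&=\eps_\pi\eps_\mu+\eps_\omega\eps_e+\one(g\ne g'')\,\eps_p\eps_\omega+\one(g'\ne g'')\,\eps_p\eps_e .
\end{aligned}
\end{equation}
Conditions on these quantities apply to the fit used in each fold. The symbol $\lesssim$ hides a constant depending only on $\eta$ and $\zeta$. All results come from the following lemma.

\begin{lemma}[Error of the score]\label{l:main}
Under Assumption \ref{a:bd}, $\|\psi\|<\infty$ and $P\psi=\xi\,PC$. For any fixed fit with $\Delta<\infty$,
\[
\|\hat\psi-\psi\|\lesssim\Delta\qquad\text{and}\qquad |P(\hat\psi-\psi)|\lesssim R.
\]
\end{lemma}

\begin{theorem}[EIF]\label{t:eif}
If $P$ satisfies Assumption \ref{a:bd}, then $\xi$ is pathwise differentiable at $P$ in the nonparametric model, with EIF $\phi=(\psi-\xi C)/p_{g''}$.
\end{theorem}

\begin{theorem}[Multiple robustness]\label{t:rob}
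Under Assumption \ref{a:bd}, if $\Delta=O_p(1)$ and $R=o_p(1)$, then $\hat\xi$ is consistent.
\end{theorem}

\begin{theorem}[Asymptotic distribution]\label{t:main}
Under Assumption \ref{a:bd}, if $\Delta=o_p(1)$ and $R=o_p(n^{-1/2})$, then
\[
\sqrt n(\hat\xi-\xi)=\sqrt n\,P_n\phi+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=P\phi^2 .
\]
The estimator is semiparametrically efficient, and $\sigma^2$ is the efficiency bound. It is consistently estimated by $P_n\hat\phi^2$, where $\hat\phi=(\hat\psi-\hat\xi C)/P_nC$.
\end{theorem}

\subsection{Unconditional decomposition}

YE estimate $\xi_{dg}$ and $\xi_{dgg'}$ by
\[
\hat\xi_{dg}=\frac{P_n\big[\one(G=g)\{\hat W(Y-\hat\mu)+\hat\mu\}\big]}{P_n\one(G=g)},\qquad
\hat\xi_{dgg'}=\hat\xi_{dg}\,\hat\E_{g'}(D),
\]
where $\hat\E_{g'}(D)$ is the sample mean of $D$ in group $g'$.

\begin{corollary}[Unconditional decomposition]\label{c:uncond}
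Suppose that Assumption \ref{a:id} holds and that, for all $d,g$, we have $\pi,\hat\pi\ge\eta$ and $\Var(Y\mid d,X,g)\le\zeta$. Then the EIFs of $\xi_{dg}$ and $\xi_{dgg'}$ are
\begin{align*}
\phi_{dg}&=\frac{\one(G=g)}{p_g}\{W(Y-\mu)+\mu-\xi_{dg}\},\\
\phi_{dgg'}&=\E_{g'}(D)\,\phi_{dg}+\xi_{dg}\frac{\one(G=g')}{p_{g'}}\{D-\E_{g'}(D)\}.
\end{align*}
Both estimators are consistent if $\eps_\mu=O_p(1)$ and one of $\eps_\pi,\eps_\mu$ is $o_p(1)$. If both errors are $o_p(1)$ and $\eps_\pi\eps_\mu=o_p(n^{-1/2})$ for all $d,g$, then these estimators, and the resulting estimators of the components of \eqref{e:uncond}, are $\sqrt n$-consistent, jointly asymptotically normal, and efficient.
\end{corollary}

YE's Theorem 3 makes the same assumptions, except that it has $|Y-\hat\mu|\le\zeta$ in place of the variance bound. That condition gives $\Var(Y\mid d,X,g)\le\zeta^2$, because the conditional mean minimizes squared error. Hence Corollary \ref{c:uncond} contains their Theorem 3.

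\subsection{Conditional decomposition}

With $Z=D$, the estimator \eqref{e:est} and the function $\phi$ are exactly YE's $\hat\xi_{dgg'g''}$ and $\phi_{dgg'g''}$.

\begin{corollary}[Conditional decomposition]\label{c:cond}
Suppose that Assumption \ref{a:id} holds, and that the hypotheses of Theorem \ref{t:main} hold for each $\xi_{dgg'g''}$ entering \eqref{e:cond}. Then the estimators of all five components are $\sqrt n$-consistent, jointly asymptotically normal, and efficient.
\end{corollary}

YE's Theorem 6 concerns the $\xi_{dgg'g''}$ that enter \eqref{e:cond}, all of which have $g=g''$ or $g'=g''$. Besides identification, it has three hypotheses, and each implies its counterpart here.
\begin{itemize}
\item Their Assumption 6a includes Assumption \ref{a:bd}(i) and uniform bounds on $|Y-\mu|$ and $|\mu|$. These bounds give Assumption \ref{a:bd}(ii).
\item Their Assumption 6b says that $\Delta=o_p(1)$.
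\item Their Assumption 6c says that $\eps_\pi\eps_\mu$ and the quantity in the last column of Table \ref{tab} are $o_p(n^{-1/2})$. As $\Delta=o_p(1)$, it follows that $R=o_p(n^{-1/2})$.
\end{itemize}
Hence Theorem \ref{t:main} contains their Theorem 6.

\begin{table}[ht]
\centering
\caption{Quantities required to be $o_p(n^{-1/2})$, in addition to $\eps_\pi\eps_\mu$.}\label{tab}
\begin{tabular}{lll}
\hline
Groups & Theorem \ref{t:main} & YE's Theorem 6\\
\hline
$g=g'=g''$ & $\eps_\omega\eps_e$ & $\eps_\omega\eps_e$\\
$g=g''\ne g'$ & $\eps_e(\eps_\omega+\eps_p)$ & $\eps_e$\\
$g'=g''\ne g$ & $\eps_\omega(\eps_e+\eps_p)$ & $\eps_\omega$\\
$g=g'\ne g''$ & $\eps_\omega\eps_e+\eps_p(\eps_\omega+\eps_e)$ & not treated\\
\hline
\end{tabular}
\end{table}

The difference in the two middle rows matters. An error of $o_p(n^{-1/2})$ is smaller than the usual error of a correctly specified parametric fit. YE accordingly caution that machine learning will typically not meet their conditions for the conditional prevalence, conditional effect, and $Q$-distribution components. By Theorem \ref{t:main}, errors of $o_p(n^{-1/4})$ suffice for these components too, with no change to the estimators.

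The robustness conditions can be read off from $R$. Suppose that $\Delta=O_p(1)$ and that one of $\pi,\mu$ is consistently estimated. Then $\hat\xi$ is consistent if any two of $\omega$, $e$, and $p_g(Q)$ are consistently estimated. If $g=g''$, then $e$ alone suffices, and if $g'=g''$, then $\omega$ alone suffices. This covers every row of the table in YE's Theorem 5. It also adds the pair $(\omega,e)$ to their list of combinations under which all components are consistently estimated.\footnote{YE state their EIF and robustness results (Theorems 1, 2, 4, and 5) without regularity conditions. We prove them under the boundedness conditions given here, and for cross-fitted estimators.}

\subsection{Comparison with prior work}

\subsubsection{Comparison with the original proof}

YE compute three influence functions by point-mass perturbation. They then expand three empirical process terms, the last into more than twenty summands, and carry out four remainder calculations. Robustness requires a further calculation of probability limits. Here the single identity \eqref{e:identity} replaces all of these.

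Three choices make this possible. First, the estimator is treated as a ratio, so the estimated group share never enters an expansion. Second, the score is expanded before expectations are taken, so the same six terms control its mean and its norm. Third, boundedness is imposed on conditional second moments, so the unconditional theorem, which allows an unbounded outcome, becomes a special case.

YE's remainder formulas already contain the terms of our \eqref{e:bias} when $g=g''$ or $g'=g''$, with the indicator $C$ standing where we have a true weight. Replacing $C$ by that weight before applying the Cauchy--Schwarz inequality removes the need for separate cases and gives the weaker rate conditions.

\subsubsection{Comparison with general theory}

The estimands, the estimators, and the formula for $\phi$ are YE's. The techniques we use also have established sources. Augmented weighting is due to \citet{RRZ}. The conditioning argument for cross-fitting is that of \citet{DML} and \citet{Kennedy}. Splitting the error of a score into mean-zero terms and a product of errors is the device used for one regression by \citet{CNS}; see \citet{RSR} on the product form of the bias. That a second-order expansion implies pathwise differentiability is explained by \citet[Section 3.2]{Kennedy} and studied further by \citet{CKB}.

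The closest general result we know is the mixed-bias lemma of \citet{CNSS} for nested linear functionals, whose framework also has a nonlinear extension. Our target is nested and also multiplies two regressions, which produces the term $\eps_\omega\eps_e$. Product remainders for related mediation functionals appear in \citet{Diaz} and \citet{Zhou}, and \citet{Jackson} construct other multiply robust estimators for causal decompositions. Our contribution is the short direct proof for YE's estimators and the weaker hypotheses it delivers.

\section{Discussion}

The large-sample theory of both decompositions follows from two elementary facts: the residuals have conditional mean zero, and the weights balance the groups. In practice, YE's Wald intervals are valid for all components of the conditional decomposition under the kind of product-rate conditions that are customary for average treatment effects.

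As in YE's asymptotic theorems, we have treated the estimators without survey weights or weight stabilization. Our rate conditions are sufficient, and we do not claim that they are the weakest possible.

\section*{Appendices}

\subsection*{Appendix A. Decompositions and identification}

Since $Y=Y^0+D\tau$,
\[
\E_g(Y)=\xi_{0g}+\E_g[\E_g(D\tau\mid Q)]=\xi_{0g}+T_{ggg}+S_g .
\]
The three $T$-components of \eqref{e:cond} sum to $T_{aaa}-T_{bbb}$, which proves \eqref{e:cond}. When $Q$ is empty, $T_{gg'g''}=\E_g(\tau)\E_{g'}(D)$, and \eqref{e:cond} becomes \eqref{e:uncond}. Assumption \ref{a:id} gives $\E(Y^d\mid X,g)=\E(Y^d\mid d,X,g)=\mu$. Averaging gives $\E(Y^d\mid Q,g)=\omega$, which identifies $\xi_{dg}$ and $\xi_{dgg'g''}$ as stated.

\subsection*{Appendix B. Error of the score}

\begin{proof}[Proof of Lemma \ref{l:main}]
We use three facts.

\emph{(a) Residuals.} The residuals $Y-\mu$, $\mu-\omega$, and $Z-e$ have mean zero and bounded variance given, respectively,
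\[
(X,\,D=d,\,G=g),\qquad (Q,\,G=g),\qquad (Q,\,G=g').
\]
Both $H_j$ and $\hat H_j$ vanish outside the $j$th of these subpopulations, and inside it they are functions of the conditioning covariate. So if $H$ is $H_j$ or $\hat H_j-H_j$, the product of $H$ and the $j$th residual has mean zero and norm $\lesssim\|H\|$.

\emph{(b) Balance.} $\E(W\mid X,g)=1$ and $\E(A\mid Q)=\E(B\mid Q)=\E(C\mid Q)=p_{g''}(Q)$.

\emph{(c) Sizes.} The variables $W,A,B,e$ and their estimates are bounded, and $\omega^2\le\zeta$ by Jensen's inequality. The map $(x,y)\mapsto x/y$ is Lipschitz on $[\eta,1]^2$. Also $\hat A=A$ if $g=g''$, and $\hat B=B$ if $g'=g''$. Hence
\[
\|\hat W-W\|\lesssim\eps_\pi,\qquad
\|\hat A-A\|\lesssim\one(g\ne g'')\eps_p,\qquad
\|\hat B-B\|\lesssim\one(g'\ne g'')\eps_p .
\]
As $H_1$ and $H_2$ are products of bounded factors, $\|\hat H_j-H_j\|\lesssim\Delta$ for $j=1,2$. As $\hat H_3-H_3=\hat B(\hat\omega-\omega)+(\hat B-B)\omega$,
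\[
\|\hat H_3-H_3\|\lesssim\eps_\omega+\one(g'\ne g'')\eps_p .
\]

By (a) and (c), $\|\psi\|<\infty$ and $P\psi=P(C\omega e)=\xi\,PC$.

Now write each estimated residual in $\hat\psi$ as the true residual plus regression errors, and use $\hat\omega\hat e=\omega e+\hat e(\hat\omega-\omega)+\omega(\hat e-e)$. Collecting the coefficients of the three regression errors gives
\begin{equation}\label{e:identity}
\begin{aligned}
\hat\psi-\psi
={}&(\hat H_1-H_1)(Y-\mu)+(\hat H_2-H_2)(\mu-\omega)+(\hat H_3-H_3)(Z-e)\\
&+\hat A\hat e\,(1-\hat W)(\hat\mu-\mu)+\hat e\,(C-\hat A)(\hat\omega-\omega)+(C\omega-\hat H_3)(\hat e-e).
\end{aligned}
\end{equation}

\emph{Norm.} The terms in the first line have norm $\lesssim\Delta$ by (a) and (c). The next two are bounded multiples of $\hat\mu-\mu$ and $\hat\omega-\omega$. Since $|\hat e-e|\le1$, the last is at most $|C\omega-H_3|\,|\hat e-e|+|\hat H_3-H_3|$ in absolute value, and $C\omega-H_3$ is bounded. Thus $\|\hat\psi-\psi\|\lesssim\Delta$.

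\emph{Mean.} The first line has mean zero by (a). By (b), the mean of the second line is unchanged if we replace $1$ by $W$ in its first term, $C$ by $A$ in its second, and $C\omega$ by $B\omega=H_3$ in its third. Therefore
\begin{equation}\label{e:bias}
P(\hat\psi-\psi)=P\big[\hat A\hat e\,(W-\hat W)(\hat\mu-\mu)+\hat e\,(A-\hat A)(\hat\omega-\omega)+(H_3-\hat H_3)(\hat e-e)\big].
\end{equation}
By (c) and the Cauchy--Schwarz inequality, this is $\lesssim R$ in absolute value.
\end{proof}

\subsection*{Appendix C. Efficient influence function}

We use the standard formulation of efficiency \citep[Section 25.3]{vdV}. The paths $dP_t=(1+ts)\,dP$, with $s$ bounded and $Ps=0$, have scores $s$ that are dense in the mean-zero subspace of $L_2(P)$. A mean-zero $\phi\in L_2(P)$ is the EIF of $\xi$ if $\xi(P_t)$ has derivative $P(s\phi)$ at $t=0$ along each such path.\footnote{Assumption \ref{a:id} restricts the law of $O$ only through positivity. Ignorability can always be arranged by drawing the unobserved $Y^d$ from the law of $Y$ given $(D=d,X,G)$.} In that case, any estimator with $\sqrt n(\hat\xi-\xi)=\sqrt nP_n\phi+o_p(1)$ is regular and attains the efficiency bound $P\phi^2$ \citep[Theorem 25.20 and Lemma 25.23]{vdV}.

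\begin{proof}[Proof of Theorem \ref{t:eif}]
Fix $s$, take $|t|$ small, and let a subscript $t$ mark quantities computed under $P_t$. For a variable $V$ and a conditioning $\sigma$-field $\mathcal F$, within any subpopulation, Bayes' rule gives
\[
\E_t(V\mid\mathcal F)-\E(V\mid\mathcal F)
=\frac{t\,\E\big[s\{V-\E(V\mid\mathcal F)\}\mid\mathcal F\big]}{1+t\,\E(s\mid\mathcal F)} .
\]
This is uniformly $O(t)$ whenever $\Var(V\mid\mathcal F)$ is bounded. So $\pi$, $\mu$, $e$, and $p_h(Q)$ change uniformly by $O(t)$. The same holds for $\omega$, because
\[
\omega_t=\E_t(\mu_t\mid Q,g)=\E_t(\mu\mid Q,g)+O(t)=\omega+O(t).
\]

The nuisance functions of $P_t$ may therefore serve as a fit in Lemma \ref{l:main}, with $\eta/2$ in place of $\eta$, and they have $\Delta=O(t)$ and $R=O(t^2)$. Moreover, $dP_t/dP$ lies in $[1/2,3/2]$, so $P_t$ itself satisfies Assumption \ref{a:bd} with other constants, and $P_t\psi_t=\xi_tP_tC$. Since $P(\psi-\xi C)=0$,
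\[
(\xi_t-\xi)P_tC=P_t(\psi_t-\xi C)
=P(\psi_t-\psi)+tP[s(\psi_t-\xi C)]
=t\,p_{g''}P(s\phi)+O(t^2).
\]
Divide by $tP_tC$ and let $t\to0$.
\end{proof}

\subsection*{Appendix D. Asymptotic distributions and multiple robustness}

\begin{proof}[Proof of Theorems \ref{t:rob} and \ref{t:main}]
Let $U=n^{-1}\sum_i(\hat\psi-\psi)(O_i)$, where the sum runs over one fold. Condition on the split and on the fit used in that fold, which has $\Delta<\infty$ with probability tending to one. The summands are then independent and identically distributed, so by Lemma \ref{l:main},
\[
\E(U^2\mid\text{split, fit})\le\{P(\hat\psi-\psi)\}^2+\frac{\|\hat\psi-\psi\|^2}{n}\lesssim R^2+\frac{\Delta^2}{n}.
\]
Apply Markov's inequality conditionally and add over the folds. With $R$ and $\Delta$ now denoting their maxima over the folds, $P_n(\hat\psi-\psi)=O_p(R+\Delta/\sqrt n)$. Hence
\[
\hat\xi-\xi=\frac{P_n(\hat\psi-\xi C)}{P_nC}
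=\frac{p_{g''}}{P_nC}\Big\{P_n\phi+O_p\big(R+\Delta/\sqrt n\big)\Big\}.
\]
Here $P_nC\to p_{g''}$ in probability, $P\phi=0$, and $P\phi^2<\infty$. Theorem \ref{t:rob} follows from the law of large numbers. The expansion and the limit in Theorem \ref{t:main} follow from the central limit theorem, and efficiency follows from Theorem \ref{t:eif}.

For the variance, the same conditioning gives $P_n(\hat\psi-\psi)^2=O_p(\Delta^2)=o_p(1)$. As $\hat\xi$ and $P_nC$ are consistent, $P_n(\hat\phi-\phi)^2=o_p(1)$. Thus $P_n\hat\phi^2=P_n\phi^2+o_p(1)\to\sigma^2$ in probability.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c:uncond} and \ref{c:cond}]
For $\xi_{dg}$, take $Q$ empty, $Z=e=\hat e=1$, and $g=g'=g''$. Then $\hat A=\hat B=C$ and $\hat\psi=C\{\hat W(Y-\hat\mu)+\hat\mu\}$, so \eqref{e:est} is $\hat\xi_{dg}$. This score does not involve $\hat\omega$ or $\hat p_h(Q)$, so we may give them their true values. Then $\Delta=\eps_\pi+\eps_\mu$ and $R=\eps_\pi\eps_\mu$. Assumption \ref{a:bd} holds after adjusting the constants, since
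\[
\eta\E_g(\mu^2)\le\E_g(\pi\mu^2)\le\E_g(Y^2)<\infty .
\]
Theorems \ref{t:eif}--\ref{t:main} therefore apply to $\xi_{dg}$, under the hypotheses of either corollary.

Every remaining estimand is a smooth function of the $\xi_{dg}$, the $\xi_{dgg'g''}$, and ordinary means $PV$ with $V\in L_2(P)$. Its estimator is the same function of the corresponding estimators. An ordinary mean has EIF $V-PV$, because $P_tV=PV+tP(sV)$, and $P_nV-PV$ is exactly the sample average of this EIF. Under a smooth function, the chain rule transforms the EIFs and the delta method transforms the linear expansions, both by the same gradient. So each resulting estimator is asymptotically linear in its EIF, which gives efficiency and joint normality. The product $\xi_{dg}\E_{g'}(D)$ yields the stated $\phi_{dgg'}$, and consistency carries over by continuity.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{CKB}
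Chen, Yuxi, Edward H. Kennedy, and Sivaraman Balakrishnan. 2026. ``On the Equivalence between Neyman Orthogonality and Pathwise Differentiability.'' arXiv:2603.15817.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, Victor, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. 2018. ``Double/Debiased Machine Learning for Treatment and Structural Parameters.'' \emph{The Econometrics Journal} 21:C1--C68.

\bibitem[Chernozhukov et~al.(2021)]{CNQS}
Chernozhukov, Victor, Whitney K. Newey, Victor Quintas-Martinez, and Vasilis Syrgkanis. 2021. ``Automatic Debiased Machine Learning via Riesz Regression.'' arXiv:2104.14737.

\bibitem[Chernozhukov et~al.(2022)]{CNSS}
Chernozhukov, Victor, Whitney K. Newey, Rahul Singh, and Vasilis Syrgkanis. 2022. ``Automatic Debiased Machine Learning for Dynamic Treatment Effects and General Nested Functionals.'' arXiv:2203.13887, revised July 2026.

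\bibitem[Chernozhukov et~al.(2023)]{CNS}
Chernozhukov, Victor, Whitney K. Newey, and Rahul Singh. 2023. ``A Simple and General Debiased Machine Learning Theorem with Finite-Sample Guarantees.'' \emph{Biometrika} 110:257--264.

\bibitem[D\'iaz et~al.(2021)]{Diaz}
D\'iaz, Iv\'an, Nima S. Hejazi, Kara E. Rudolph, and Mark J. van der Laan. 2021. ``Nonparametric Efficient Causal Mediation with Intermediate Confounders.'' \emph{Biometrika} 108:627--641.

\bibitem[Jackson et~al.(2026)]{Jackson}
Jackson, John W., Ting-Hsuan Chang, Aster Meche, and Trang Q. Nguyen. 2026. ``Estimation Strategies for Causal Decomposition Analysis with Allowability Specifications.'' arXiv:2602.07825.

\bibitem[Kennedy(2022)]{Kennedy}
Kennedy, Edward H. 2022. ``Semiparametric Doubly Robust Targeted Double Machine Learning: A Review.'' arXiv:2203.06469.

\bibitem[Luedtke(2024)]{Luedtke}
Luedtke, Alex. 2024. ``Simplifying Debiased Inference via Automatic Differentiation and Probabilistic Programming.'' arXiv:2405.08675.

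\bibitem[Robins et~al.(1994)]{RRZ}
Robins, James M., Andrea Rotnitzky, and Lue Ping Zhao. 1994. ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed.'' \emph{Journal of the American Statistical Association} 89:846--866.

\bibitem[Rotnitzky et~al.(2021)]{RSR}
Rotnitzky, Andrea, Ezequiel Smucler, and James M. Robins. 2021. ``Characterization of Parameters with a Mixed Bias Property.'' \emph{Biometrika} 108:231--238.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, Aad W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yu and Elwert(2025)]{YE}
Yu, Ang and Felix Elwert. 2025. ``Nonparametric Causal Decomposition of Group Disparities.'' \emph{The Annals of Applied Statistics} 19:821--845. arXiv:2306.16591.

\bibitem[Zhou(2022)]{Zhou}
Zhou, Xiang. 2022. ``Semiparametric Estimation for Causal Mediation Analysis with Multiple Causally Ordered Mediators.'' \emph{Journal of the Royal Statistical Society Series B} 84:794--821.

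\end{thebibliography}

\end{document}
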